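# How many centers per cluster does min-sum *p*-clustering need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In min-sum $p$-clustering, the $n$ nodes of a metric space are split into $p$ sets so as to minimize the sum of the distances inside the sets. Guttman-Beck and Hassin come within a factor 2 of the optimum by guessing one center for each cluster. We ask how many nodes per cluster must be guessed to come within $1+\varepsilon$. Under the randomized Gap Exponential Time Hypothesis, the answer is $\Theta(\log p)$ for every small fixed $\varepsilon$. More generally, we prove under this hypothesis that every such approximation algorithm needs time $2^{\Omega(p\log^2p)}$, even for equal-sized sets, lengths 1 and 2, and $n=O(p^2)$. The exponent $p\log^2p$ is tight. We also show that the exact ratio of the one-center algorithm for two equal-sized sets is $13-8\sqrt2$.

*Keywords:* Min-sum clustering; Approximation scheme; Gap-ETH

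## 1. Introduction

Let $V$ be a set of $n$ nodes with lengths $l(u,v)$ obeying the triangle inequality. The *min-sum $p$-clustering problem* (MCP) asks for a partition of $V$ into $p$ clusters with the least total length of pairs inside clusters. The cluster sizes may be prescribed or free.

Guttman-Beck and Hassin [10] gave a 2-approximation that tries every choice of one center per cluster and solves a transportation problem for each choice. It takes time $n^{O(p)}$, uniformly in $p$. One might hope to reach $1+\varepsilon$ by guessing $t(\varepsilon)$ nodes per cluster, and so keep the time $n^{O_\varepsilon(p)}$. This works for Euclidean $k$-means, where $O(1/\varepsilon)$ points represent a cluster [11].

Our main result is that it fails for MCP, whatever is done with the guessed nodes. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), there are constants $\varepsilon_0,c_0>0$ such that no algorithm achieves ratio $1+\varepsilon_0$ in time
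$$2^{c_0p\log^2p}\,n^{O(1)}\qquad\text{or}\qquad n^{c_0p\log p+O(1)}$$
(Theorem 3.3). To show that this cannot be improved, we give an algorithm that guesses $O_\varepsilon(\log p)$ nodes per cluster and runs in time $2^{O_\varepsilon(p\log^2p)}n^{O(1)}$ (Theorem 4.3). Both results hold for prescribed sizes and for free sizes. Our $\varepsilon_0$ is very small, and we do not determine the best dependence on $\varepsilon$.

For two equal-sized sets, [10] placed the ratio of the one-center algorithm between 1.686 and 1.7. We close this gap in an appendix.

Approximation schemes for free sizes were found by Indyk [12] for $p=2$, and by Fernandez de la Vega et al. [8] for every fixed $p$. Czumaj and Sohler [5] obtained ratio $4+\varepsilon$ in time $(p/\varepsilon)^{O(p)}n^{1+o(1)}$. The closest work is that of Karthik et al. [13], who reach $1+\varepsilon$ in time $2^{2^{O(p\log(p/\varepsilon))}}n^{1+o(1)}$. They also show that Gap-ETH excludes time $2^{o(p/\varepsilon)}n^{O(1)}$. For fixed $\varepsilon$ that bound is only single-exponential in $p$, and leaves room for time $n^{O(p)}$.

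Reductions such as those of Cygan et al. [4] store $\log p$ bits in each of $p$ choices. We store $\log^2p$ bits in a cluster, by letting it choose a subspace of a vector space of dimension $\Theta(\log p)$. A squared logarithm also governs free games [1], where it comes from birthday repetition. Counting subspaces against a random set of vectors appears in the Ramsey construction of Conlon and Ferber [3]. We credit the other tools where they are used.

We write $l(P)$ for the total length of the pairs in $P$, and $l(v,P)$ and $l(P,P')$ for the total lengths from a node to a set and between two sets. The optimal value is $opt$, and the value returned by an algorithm is $apx$.

## 2. Random points and subspaces

Put $\theta=4^{-33}$. Fix constants $0<\eta\le1/4$, $\Gamma\ge1$ and $\Delta\ge2$, and then a prime $q$ that is sufficiently large in terms of them. In Sections 2 and 3 the integer $d$ tends to infinity, and asymptotic notation may depend on all these constants.

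We work in $\mathbb F_q^{2d+1}$. A *point* is a subspace of dimension 1, and a *hyperplane* is a subspace of dimension $2d$. A subspace of dimension $j\ge1$ has $[j]=(q^j-1)/(q-1)$ points, and $q^{j-1}\le[j]\le2q^{j-1}$. There are $M=[2d+1]$ points and $M$ hyperplanes. A space of dimension $m$ has at most $4q^{j(m-j)}$ subspaces of dimension $j$.

We prove two facts about a collection of roughly $\Gamma d^2q^d$ random points.

- Nearly all of them can be split into groups of $(1-\eta)d^2$ points, each group lying in a subspace of dimension $d$.
- No well-spread family of hyperplanes has much more than $d^2$ of the points almost in common.

Let $s=\lceil(1-\eta)d^2\rceil$. To *plant* an index set $A$ with $|A|\le s$ is to choose a uniformly random subspace $W$ of dimension $d$, and then uniformly random distinct points $x_a\subset W$ for $a\in A$. The first lemma is a second-moment comparison.

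**Lemma 2.1.** *Let $|I|\ge16d^2q^d$, and let $\mu$ be the law of independent uniform points $(x_a)_{a\in I}$. Let $\nu$ be the law obtained by planting a random $s$-subset of $I$ and leaving the other points independent and uniform. The total variation distance between $\mu$ and $\nu$ is $O(d^3q^{-3d/2})$.*

**Proof.** Let $f_A$ be the density, relative to $\mu$, of planting $A$. Let $a_h=\mathbb E_\mu f_J^2$ for $|J|=h$. Planting a set also plants each of its subsets. Conditioning on the points indexed by $A\cap A'$ therefore gives $\mathbb E_\mu f_Af_{A'}=a_{|A\cap A'|}$. For independent random $s$-sets $A,A'$ we obtain
$$\chi^2:=\mathbb E_\mu(d\nu/d\mu)^2-1=\mathbb E\,[a_{|A\cap A'|}-1].$$
Moreover,
$$\Pr(|A\cap A'|=h)\le\binom sh\Big(\frac s{|I|}\Big)^h\le\binom sh(16q^d)^{-h}.$$

One planted point is uniform, and two planted points form a uniform pair of distinct points. Hence $a_0=a_1=1$ and $a_2=1+1/(M-1)$.

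For $h\ge3$, take independent random subspaces $W,W'$ of dimension $d$, and let $j=\dim(W\cap W')$. Write $(m)_h$ for the falling factorial. Since $h\le s\le[d]/2$,
$$a_h=M^h\,\mathbb E\,\frac{([j])_h}{([d])_h^2}\le\mathbb E\big[\mathbf 1_{j\ge1}\,(16q^{j+1})^h\big].$$
A fixed subspace of dimension $j$ lies in $W'$ with probability at most $q^{-j(d+1)}$. So each value $j$ has probability at most $4q^{j(d-j)}q^{-j(d+1)}=4q^{-j(j+1)}$. With $z_j=q^{j+1-d}$, it follows that
$$\chi^2\le\frac{s^2q^{-2d}}{M-1}+4\sum_{j=1}^dq^{-j(j+1)}\sum_{h\ge3}\binom shz_j^h .$$
There are three ranges of $j$.

- If $j\le d/2$, then $sz_j\le1$ and the inner sum is at most $(sz_j)^3$. These terms add up to at most $s^3q^{-3d}\sum_jq^{(j+1)(3-j)}=O(d^6q^{-3d})$.
- If $d/2<j<d$, then $z_j\le1$ and the term is at most $q^{-d^2/4}2^{d^2}$.
- If $j=d$, the term is at most $q^{-d^2}(2q)^s\le2q(2q^{-\eta})^{d^2}$.

As $q^\eta\ge4$, each term in the last two ranges is $O(2^{-d^2})$. Thus $\chi^2=O(d^6q^{-3d})$. The total variation distance is at most $\sqrt{\chi^2}$. $\square$

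**Corollary 2.2.** *Suppose that $p=O(q^d)$ and $|I|-ps\ge16d^2q^d$. Choose random disjoint $s$-sets $A_1,\dots,A_p\subset I$, plant them independently, and leave the other points independent and uniform. The resulting law is within total variation distance $o(1)$ of $\mu$.*

**Proof.** Compare the laws with $i$ and with $i+1$ planted sets. Condition on $A_1,\dots,A_i$ and their points, and apply Lemma 2.1 to the remaining indices. The $p$ distances add up to $O(d^3q^{-d/2})$. $\square$

We turn to the second fact. A distribution on hyperplanes is *spread* if it gives each hyperplane probability at most $4\Gamma q^{-d}$. Given such a distribution, let $\sigma(x)$ be the probability that the random hyperplane contains the vector, or point, $x$. Define
$$S(\beta)=\{x\in\mathbb F_q^{2d+1}:\sigma(x)\ge\beta\}.$$
This set contains 0 and is closed under scalar multiplication. The next three lemmas hold for every spread distribution.

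**Lemma 2.3.** $|S(q^{-1/4})|<q^{d+1}$.

**Proof.** For a uniform vector $x$, the events $x\in H$, over all hyperplanes $H$, are pairwise independent and have probability $1/q$. So $\sigma(x)$ has mean $1/q$ and variance at most $4\Gamma q^{-d-1}$. Chebyshev's inequality, with deviation $q^{-1/4}/2$, gives
$$|S(q^{-1/4})|\le16\Gamma q^{d+1/2}<q^{d+1}.\qquad\square$$

**Lemma 2.4.** *Either $S(1-4\theta)$ lies in a subspace of dimension $d$, or it has at most $q^{d-30}$ elements.*

**Proof.** We use a familiar sumset argument. Let $S_i=S(1-4^{-i})$ for $1\le i\le32$, so that $S_{32}=S(1-4\theta)$. A hyperplane containing four vectors contains their sum. Hence, for $i\ge2$,
$$S_i+S_i+S_i+S_i\subset S_{i-1}.$$

Suppose that $S_i+S_i+S_i\subset S_i+S_i$ for some $i\ge2$. Then $S_i+S_i$ is a subspace. It contains $S_{32}$ and lies in $S_1$, so its dimension is at most $d$ by Lemma 2.3.

Otherwise, for each $i\ge2$ choose $x\in(S_i+S_i+S_i)\setminus(S_i+S_i)$. The $q$ translates $S_i+\lambda x$, $\lambda\in\mathbb F_q$, lie in $S_{i-1}$. They are disjoint, since a common element would put $x$ in $S_i+S_i$. Thus $|S_i|\le|S_{i-1}|/q$, and $|S_{32}|\le q^{d+1-31}$. $\square$

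Next we describe these sets approximately by a few hyperplanes, in the spirit of Kleitman and Winston [14]. Fix constants $\theta/4\le\beta'<\beta\le1$, and let $t=\lceil10d/\beta'\rceil$. Given a sequence of $t$ hyperplanes, the vectors lying in at least $(\beta+\beta')t/2$ of them form a *$(\beta,\beta')$-container*. There are at most $q^{(2d+1)t}$ such containers.

**Lemma 2.5.** *Every $T\subset S(\beta)$ with $|T|\le d^2$ lies in a $(\beta,\beta')$-container $Z$ with $|Z|\le|S(\beta')|+q^{d-30}$.*

**Proof.** Draw the $t$ hyperplanes independently from the spread distribution. By Hoeffding's inequality, a vector of $S(\beta)$ is omitted from $Z$ with probability $e^{-\Omega(d)}$. A vector outside $S(\beta')$ is included with probability $e^{-\Omega(d)}$. A vector outside $S(q^{-1/4})$ is included with probability at most
$$2^tq^{-\beta't/4}\le q^{-9\beta't/40}\le q^{-9d/4},$$
since $q^{\beta'}\ge2^{40}$. Lemma 2.3 now gives
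$$\mathbb E|Z\setminus S(\beta')|\le q^{d+1}e^{-\Omega(d)}+q^{2d+1-9d/4}=o(q^d).$$
So $Z$ has both properties with probability $1-o(1)$. $\square$

**Lemma 2.6.** *Let $\Phi$ be a graph with $N\le2\Gamma d^2q^d$ vertices and maximum degree at most $\Delta$. Give its vertices independent uniform points $x_v$. With probability $1-o(1)$ the following holds. For every spread distribution, some set of at most $(1+2\eta)d^2$ vertices meets all edges $uv$ with*
$$\sigma(x_u)+\sigma(x_v)\ge1-\theta/2. \tag{1}$$

**Proof.** A fixed set $Z$ that is closed under scalar multiplication contains a random point with probability at most $|Z|q^{-2d-1}$. It contains the points of $h$ or more vertices with probability at most $(eN|Z|q^{-2d-1}/h)^h$. We claim that each of the following holds with probability $1-o(1)$.

(a) *No subspace of dimension $d$ contains the points of $(1+\eta)d^2$ or more vertices.* The failure probability is at most $4q^{d(d+1)}(2e\Gamma/q)^{(1+\eta)d^2}$. This is $o(1)$, because $(q/(2e\Gamma))^{1+\eta}\ge2q$.

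(b) *No $(1-\theta,1-4\theta)$-container of size at most $2q^{d-30}$ contains the points of $d^2$ vertices.* Here $t\le11d$, so there are at most $q^{23d^2}$ containers. Each fails with probability at most $(4e\Gamma q^{-31})^{d^2}\le q^{-30d^2}$.

(c) *No $(\theta/2,\theta/4)$-container of size at most $2q^{d+1}$ contains the points of all the ends of a matching with $h=\lceil d^{3/2}\rceil$ edges.* There are $q^{O(d^2)}$ containers. The $2h$ points of a matching are independent, so each container fails with probability at most $(\Delta N\cdot4q^{-2d})^h\le q^{-dh/2}$.

Assume (a)–(c), and take any spread distribution. Let $U=\{v:\sigma(x_v)\ge1-\theta\}$. In the first case of Lemma 2.4, (a) gives $|U|\le(1+\eta)d^2$. In the second case, Lemma 2.5 and (b) give $|U|<d^2$.

An edge that satisfies (1) and misses $U$ has $\sigma\ge\theta/2$ at both ends. By Lemma 2.3, $|S(\theta/4)|<q^{d+1}$. Hence Lemma 2.5 and (c) show that these edges contain no matching of size $h$. Adding to $U$ the ends of a maximal matching among them costs at most $2h\le\eta d^2$ vertices. $\square$

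## 3. Clustering into $p$ equal-sized sets

Gap-ETH is due to Dinur [6] and to Manurangsi and Raghavendra [15]. We use its randomized version, in the bounded-occurrence form given by the linear-size reduction of [16].

**Gap-ETH.** *There are constants $c,\gamma_0,\Delta_0>0$ with the following property. Consider 3-CNF formulas with $m$ clauses and at most $\Delta_0$ occurrences of each variable. No bounded-error randomized algorithm running in time $O(2^{cm})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\gamma_0m$ clauses.*

Apply the usual reduction to vertex cover, with a triangle for each clause and an edge between every two contradictory occurrences. This gives a graph $\Phi$ with $N=3m$ vertices and maximum degree at most a constant $\Delta$. Put $K=2N/3$ and $\gamma=\gamma_0/3$. In the first case $\Phi$ has a vertex cover of size $K$. In the second, every vertex cover has at least $K+\gamma N$ vertices.

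Choose
$$\eta=\frac{\gamma\theta}{192\Delta^2},\qquad\Gamma=\frac{800}{\eta^2},$$
and take $q$ as in Section 2. Let $d$ be the least integer with $\Gamma d^2q^d\ge N$. Replace $\Phi$ by $O(1)$ disjoint copies of itself, and update $N$ and $K$, so that
$$\Gamma d^2q^d\le N\le2\Gamma d^2q^d.$$
A subspace of dimension $d$ lies in $k_0=[d+1]$ hyperplanes. Define
$$p=\Big\lfloor\frac{(1-\eta)K}s\Big\rfloor,\qquad D=\Big\lceil\frac{pk_0}M\Big\rceil,\qquad w=\Big\lfloor\frac{\eta k_0}{d^2}\Big\rfloor .$$
Then $(1-o(1))K\le pd^2\le K$. Since $k_0/M=(1-o(1))q^{-d}$, we have $\Gamma/2\le D\le2\Gamma$.

Give the vertices of $\Phi$ independent uniform points $x_v$. The instance of MCP has three kinds of nodes:

- $D$ *hyperplane nodes* for each hyperplane;
- $w$ *edge nodes* for each edge of $\Phi$;
- fewer than $p$ *dummy nodes*, which make the total $n$ a multiple of $p$.

The lengths between distinct nodes are as follows.

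- Two nodes, neither of which is an edge node, are at distance 1.
- A node of the edge $uv$ is at distance 1 from the nodes of every hyperplane containing $x_u$ or $x_v$.
- All other pairs are at distance 2. We call them *long*.

These lengths satisfy the triangle inequality. Let $k=n/p$. We have $k_0\le DM/p\le(1+\eta)k_0$, and there are at most $w\Delta N/2\le\Delta\eta pk_0$ edge nodes. Therefore
$$k_0\le k\le(1+2\Delta\eta)k_0. \tag{2}$$
Both $p$ and $k$ are $\Theta(q^d)$, so $n=\Theta(p^2)$.

The *excess* of a partition $P_1,\dots,P_p$ is its cost minus $p\binom k2$. It equals
$$\frac12\sum_{i=1}^p(|P_i|-k)^2+\#\{\text{long pairs inside clusters}\}. \tag{3}$$
Put $X=\gamma\theta Nwk/32=6\Delta^2\eta Nwk$.

**Lemma 3.1.** *If $\Phi$ has a vertex cover of size $K$, then with probability at least $0.9$ some partition into $p$ sets of size $k$ has excess at most $X$.*

**Proof.** Let $I$ be the cover. We have $|I|-ps\ge\eta K\ge16d^2q^d$, and the event in question depends only on the points $x_v$. By Corollary 2.2 we may assume, at a loss of $o(1)$ in probability, that disjoint $s$-sets $A_1,\dots,A_p\subset I$ are planted in independent uniform subspaces $W_1,\dots,W_p$.

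We first place the edge nodes. Call an edge *regular* if it has an end in some $A_i$, and put its nodes in one such cluster $P_i$. Each cluster receives at most $\Delta s$ regular edges. Every other edge has an end among the $K-ps\le\eta N$ remaining vertices of $I$, so there are at most $\Delta\eta N$ other edges. Distribute them evenly. Each cluster then holds at most $2\Delta d^2$ edges, hence at most $2\Delta\eta k_0$ nodes.

Next, $P_i$ requests one node of each of the $k_0$ hyperplanes containing $W_i$. Each hyperplane grants as many requests as it can, up to $D$. The number of requests it receives is binomial, with mean and variance at most $D$. So it refuses at most $\sqrt D$ requests in expectation. The expected total number of refusals is at most
$$M\sqrt D\le pk/\sqrt D\le\eta pk/20.$$
With probability at least $0.95$ there are at most $\eta pk$ refusals.

Insert the granted nodes in $P_i$ as long as it has fewer than $k$ nodes. Since $k_0\le k$, at most $2\Delta\eta k_0$ of them are left out. Finally, fill all clusters to size $k$ with the remaining nodes.

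Let $m_i$ be the number of nodes of $P_i$ that were not inserted as granted nodes. By (2),
$$\sum_im_i\le p(k-k_0)+\eta pk+2\Delta\eta pk_0\le5\Delta\eta pk.$$
A node of a regular edge in $P_i$ is at distance 1 from every node granted to $P_i$. Every long pair contains an edge node. As $ps\le N$, the excess is at most
$$\Delta sw\sum_im_i+\Delta\eta Nwk\le6\Delta^2\eta Nwk=X.\qquad\square$$

**Lemma 3.2.** *If every vertex cover of $\Phi$ has at least $K+\gamma N$ vertices, then with probability $1-o(1)$ every partition into $p$ sets, of any sizes, has excess at least $2X$.*

**Proof.** Assume the conclusion of Lemma 2.6, and take any partition. Call a cluster *rich* if it has at least $k/2$ hyperplane nodes. A random hyperplane node of a rich cluster defines a spread distribution, because $2D/k\le4\Gamma q^{-d}$.

Let $U$ be the union, over the rich clusters, of the vertex sets given by Lemma 2.6. Then
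$$|U|\le(1+2\eta)pd^2\le K+\gamma N/2.$$
At least $\gamma N/2$ edges miss $U$, since adding one end of each such edge to $U$ gives a cover. Call their nodes *bad*. There are at least $\gamma Nw/2$ bad nodes. We charge part of (3) to each of them, according to its cluster.

- The cluster is rich. The node's edge violates (1), so the node forms long pairs with at least a $\theta/2$ fraction of the cluster's hyperplane nodes. This gives at least $\theta k/4$ long pairs.
- The cluster is not rich and has at least $3k/4$ nodes. The node is in at least $k/4-1\ge\theta k/4$ long pairs.
- The cluster is not rich and has fewer than $3k/4$ nodes. It contributes at least $k^2/32$ to the first term of (3). This is at least $\theta k/8$ for each of its nodes.

A long pair is counted at most twice. Hence the excess is at least $(\gamma Nw/2)(\theta k/8)=2X$. $\square$

**Theorem 3.3.** *Assume Gap-ETH. There are $\varepsilon_0,c_0>0$ such that no randomized algorithm approximates MCP within $1+\varepsilon_0$, with probability at least $2/3$, in time $2^{c_0p\log^2p}n^{O(1)}$ or in time $n^{c_0p\log p+O(1)}$. This holds for equal sizes and for free sizes, even if all lengths are 1 or 2 and $n=O(p^2)$.*

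**Proof.** From $N\ge pd^2$ and (2) we get $Nw\ge\eta pk/4$. Thus
$$X\ge\frac{\gamma\theta\eta}{64}\,p\binom k2 .$$
For $\varepsilon_0=\gamma\theta\eta/100$ it follows that
$$(1+\varepsilon_0)\Big(p\binom k2+X\Big)<p\binom k2+2X.$$
Run the supposed algorithm a constant number of times, and accept the formula if some output has excess below $2X$. By Lemmas 3.1 and 3.2, this decides the gap problem with bounded error.

The construction takes polynomial time. Both $p\log^2p$ and $p\log p\log n$ are $O(pd^2)=O(m)$. A sufficiently small $c_0$ therefore contradicts Gap-ETH. $\square$

**Corollary 3.4.** *Assume Gap-ETH. An algorithm that enumerates $o(\log p)$ nodes per cluster, and spends time $n^{O(p)}$ on each choice, cannot guarantee ratio $1+\varepsilon_0$.*

## 4. Tightness of the bound

The algorithm of [10] bounds $l(u,v)$ by the length of the path through the center. We estimate the loss in this bound from a sample of the cluster. Linearizing a quadratic objective by sampling is the method of Arora et al. [2], and it was applied to metric bisection in [7].

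Let $0<\varepsilon\le1/2$. To treat both versions together, let the admissible sizes of cluster $i$ form an interval of integers $[k_i^-,k_i]$, where $(1-\varepsilon^2)k_i\le k_i^-\le k_i\le n$. Prescribed sizes are a special case. For free sizes, cover $\{1,\dots,n\}$ by $O(\varepsilon^{-2}\log n)$ such intervals and try all choices. Since $(\ln n)^p\le p!\,n$, there are at most $(p/\varepsilon)^{O(p)}n$ choices.

Let $O_1,\dots,O_p$ be an optimal partition with admissible sizes. We guess $\Lambda\in[opt,2\,opt]$ among 0 and the numbers $2^jl(u,v)$ with $0\le j\le2\log_2n$. For each $i$ we guess the least $b_i\in\{\Lambda/p,2\Lambda/p,\dots,\Lambda\}$ with $b_i\ge l(O_i)$. There are $p^pn^{O(1)}$ guesses, and we analyze the correct one. It satisfies $\sum_ib_i\le3\,opt$ and $b_j\le pb_i$ for all $i,j$. Put
$$\rho_i=b_i/k_i^2,\qquad R=p\sqrt{2p/\varepsilon},\qquad Q=2(R+p),\qquad t=\lceil3\varepsilon^{-4}\ln(2Q/\varepsilon^2)\rceil .$$

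**Lemma 4.1.** *For each $i$ one can find in polynomial time a map $\varphi_i:V\to V$ that moves every node by at most $6\varepsilon\rho_i$ and has the following property. The list $L_i$ containing $\min\{|\varphi_i^{-1}(y)|,k_i\}$ copies of each node $y$ has at most $Qk_i$ entries.*

**Proof.** Let $\delta=\varepsilon\rho_i$. By averaging, each $O_j$ has a node $c_j$ with $|O_j|\,l(c_j,O_j)\le2b_j$. Let $h_j$ be the number of nodes of $O_j$ farther than $\delta$ from $c_j$. If $\Lambda=0$, then $h_j=0$. Otherwise $h_j^2\delta\le2b_j\le2pk_i^2\rho_i$. In both cases $\sum_jh_j\le Rk_i$. Thus all but at most $Rk_i$ nodes lie in $p$ *cores*, each of diameter at most $2\delta$.

Call a node *heavy* if more than $k_i$ nodes lie within distance $2\delta$ of it, and *light* otherwise. A core containing a light node has at most $k_i$ nodes. So there are at most $(R+p)k_i$ light nodes.

Let $Y$ be a maximal set of heavy nodes at mutual distances greater than $6\delta$. The balls of radius $2\delta$ around them are disjoint, and no core meets two of them. Hence $|Y|\le p+R$. Let $\varphi_i$ fix the light nodes and send each heavy node to a nearest node of $Y$. $\square$

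Put $l_i(u,v)=l(\varphi_i(u),\varphi_i(v))$. If $|P|\le k_i$, the multiset $\varphi_i(P)$ is a sublist of $L_i$, and
$$|l_i(P)-l(P)|\le6\varepsilon b_i. \tag{4}$$

Call cluster $i$ *small* if $k_i\le t$, and *large* otherwise. Consider a large cluster, and drop the index from $k,b,\rho,O$. For $z\in\mathbb R^V$, let $\|z\|$ be the mean of the $k$ largest values $|z(v)|$. This is a norm.

Suppose that $z$ is random, that $z(v)$ depends on $v$ only through $\varphi_i(v)$, and that $|z(v)|\le\rho/\varepsilon$. Then
$$\Pr(|z(v)|>\varepsilon\rho)\le\varepsilon^2/Q\ \text{ for all }v\quad\Longrightarrow\quad\mathbb E\|z\|\le2\varepsilon\rho. \tag{5}$$
Indeed, any $k$ nodes correspond to distinct entries of $L_i$, and the expected number of entries with $|z|>\varepsilon\rho$ is at most $\varepsilon^2k$.

Given nodes $c,u_1,\dots,u_t$, define
$$r(v)=l_i(c,v),\qquad g(u,v)=\min\{r(u)+r(v)-l_i(u,v),\ \rho/\varepsilon\},\qquad f(v)=\frac1t\sum_{j=1}^tg(u_j,v).$$
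For $x\in[0,1]^V$ with $\sum_vx_v\le k$, put $g_x(v)=\frac1k\sum_ug(u,v)x_u$ and
$$F_i(x)=k\sum_v\big(2r(v)-f(v)\big)x_v+k^2\|g_x-f\| .$$
This function depends on $c,u_1,\dots,u_t$ only through their images under $\varphi_i$. We identify a set with its indicator vector.

**Lemma 4.2.** *If $|P|\le k$, then $2l_i(P)\le F_i(P)$. If $c,u_1,\dots,u_t$ are independent and uniform in $O$, then with probability at least $1/4$,*
$$F_i(O)\le2l_i(O)+C\varepsilon b,$$
*where $C$ is an absolute constant.*

**Proof.** The first claim follows from
$$2l_i(P)\le\sum_{u,v\in P}\big(r(u)+r(v)-g(u,v)\big)\le k\sum_{v\in P}\big(2r(v)-g_P(v)\big)\le F_i(P).$$

We bound the loss in each of these three inequalities when $P=O$. The mean of $\sum_{v\in O}r(v)$ is $2l_i(O)/|O|\le11\rho k$. With probability at least $1/2$ the sum is at most $22\rho k$. Fix such a $c$.

Since $r(u)+r(v)-l_i(u,v)\le2\min\{r(u),r(v)\}$, the truncation in $g$ acts only when both values of $r$ exceed $\rho/(2\varepsilon)$. At most $44\varepsilon k$ nodes of $O$ have such a value. So the first loss is at most $2\cdot44\varepsilon k\cdot22\rho k$. The second loss is at most $2\varepsilon^2k\cdot22\rho k$.

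The third loss is at most $2k^2\|g_O-f\|$. We have $g_O=(|O|/k)\,\mathbb Ef$, so $\|g_O-\mathbb Ef\|\le\varepsilon\rho$. Hoeffding's inequality and (5) give $\mathbb E\|f-\mathbb Ef\|\le2\varepsilon\rho$. With probability at least $1/2$, the third loss is therefore at most $10\varepsilon b$. $\square$

We use the dependent rounding of Gandhi et al. [9]. Given values $x_e\in[0,1]$ on the edges of a bipartite graph, it produces in polynomial time random values $\hat x_e\in\{0,1\}$ with three properties:

- $\mathbb E\hat x_e=x_e$;
- the sum at every vertex is rounded to its floor or ceiling;
- for any set $J$ of edges at one vertex and any $a\in\{0,1\}$, $\Pr(\hat x_e=a\text{ for all }e\in J)\le\prod_{e\in J}\Pr(\hat x_e=a)$.

The last property gives the Chernoff bounds for sums at one vertex with weights in $[0,1]$.

---

**Sample_partition**

**begin**

1. For each large cluster, draw $t+1$ independent uniform entries of $L_i$. Use them as the images of $c,u_1,\dots,u_t$ to define $F_i$. Create a sink with demand in $[k_i^-,k_i]$, open to all nodes.
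2. For each small cluster, draw a uniform admissible size, and then that many independent uniform entries of $L_i$. For each node $y$ drawn, create a sink open only to $\varphi_i^{-1}(y)$. Its demand is the number of times $y$ was drawn.
3. Minimize $\sum_{i\text{ large}}F_i(x_i)$ over the fractional assignments of all nodes to the sinks, where $x_i$ is the vector assigned to cluster $i$. This is a linear program.
4. If it is feasible, apply dependent rounding and **return** the resulting partition.

**end**

*Fig. 1. One trial of the algorithm.*

---

**Theorem 4.3.** *For prescribed or free sizes, MCP can be approximated within $1+\varepsilon$, with probability at least $2/3$, in time*
$$2^{O(\varepsilon^{-4}p\log^2(p/\varepsilon))}\,n^{O(1)}.$$

**Proof.** Consider one trial of *Sample_partition* (Fig. 1). For a large cluster, all draws fall in a fixed sublist representing $\varphi_i(O_i)$ with probability at least $(2Q)^{-t-1}$. Conditioned on this they are uniform in that sublist, and Lemma 4.2 applies. For a small cluster, the draws give exactly $\varphi_i(O_i)$ with probability at least $t^{-1}(Qt)^{-t}$.

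The draws for different clusters are independent. So with probability at least $(Qt)^{-O(pt)}$, the optimal partition is feasible in Step 3 and every large cluster satisfies the second bound of Lemma 4.2. Condition on this event, and let $P_1,\dots,P_p$ be the output.

A small cluster has $l_i(P_i)=l_i(O_i)$. For a large cluster and each node $v$, the Chernoff bounds give
$$\Pr\big(|g_{P_i}(v)-g_{x_i}(v)|>\varepsilon\rho_i\big)\le2e^{-\varepsilon^4k_i/3}\le\varepsilon^2/Q.$$
The linear part of $F_i$ is preserved in expectation, so (5) yields $\mathbb EF_i(P_i)\le F_i(x_i)+2\varepsilon b_i$. By Lemma 4.2, the optimality of $x$, and (4),
$$\mathbb E\,apx\le opt+O(\varepsilon)\sum_ib_i\le(1+O(\varepsilon))\,opt.$$

The output has admissible sizes, so $apx\ge opt$. Markov's inequality then gives $apx\le(1+O(\varepsilon))\,opt$ with probability at least $1/2$. Perform $(Qt)^{O(pt)}$ trials for each guess, return the best partition, and rescale $\varepsilon$. $\square$

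A trial guesses at most $t+1=O_\varepsilon(\log p)$ nodes per cluster. Thus Theorem 3.3 and Corollary 3.4 are both tight for every fixed $\varepsilon\le\varepsilon_0$.

## Appendix A. One center per cluster and two equal-sized sets

Here we use the notation of [10, Section 4]. There are $2n$ nodes. The algorithm returns a partition into sets $P\ni x$ and $Q\ni y$ of size $n$ that minimizes $T=l(x,P)+l(y,Q)$.

**Theorem A.1.** *The supremum of $apx/opt$ for this algorithm is $13-8\sqrt2=1.68629\ldots$*

**Proof.** Write $P=A\cup B$ and $Q=C\cup D$, where $A\cup C,\ B\cup D$ is an optimal partition. Let $|A|=|D|=k$ and $|B|=|C|=j$, labeled so that $j\le k$. Put
$$a=l(x,A)+l(y,D),\qquad b=l(x,B)+l(y,C),$$
$$Y=l(A,C)+l(B,D),\qquad Z=l(A,B)+l(C,D).$$
Then $T=a+b$ and $apx-opt=Z-Y$. The following five inequalities are proved in [10], in Eq. (2), Lemmas 4.1–4.3 and the proof of Lemma 4.7, respectively:
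$$nT\le2\,opt,\qquad k(l(B)+l(C))\le jY,\qquad jT\le2(l(B)+l(C))+Y,$$
$$Z\le ja+kb,\qquad kb-ja\le Y.$$
The second and third give $Y\ge jkT/(n+j)$. The last two give
$$Z\le ja+kb=\frac{2jk}nT+\frac{k-j}n(kb-ja)\le\frac{2jk}nT+\frac{k-j}nY.$$
With $\beta=j/n$, we obtain
$$Z-Y\le\frac{2j}n(kT-Y)\le\frac{2jkT}{n+j}\le\frac{4\beta(1-\beta)}{1+\beta}\,opt.$$
The last coefficient is largest at $\beta=\sqrt2-1$, where it equals $12-8\sqrt2$.

For the lower bound we give exact parameters to the numerical example in the appendix of [10]. Let $1\le j\le k-2$, $x\in A$ and $y\in D$. Put $A'=A\setminus\{x\}$ and $D'=D\setminus\{y\}$. The lengths are

- 1 between $x$ and $A'$, between $y$ and $D'$, between $A'$ and $C$, and between $D'$ and $B$;
- 3 between $A'$ and $B$, and between $D'$ and $C$;
- $1+j/(k-2)$ inside $A'$ and inside $D'$;
- 2 for all other pairs.

All lengths are at least 1, and no node is at distance less than 2 from both ends of a pair of length 3. So the triangle inequality holds.

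For every node, the distances to its $n-1$ nearest other nodes add up to $n+j-1$. This value is attained by $x$ in $A\cup B$ and by $y$ in $C\cup D$, so the algorithm may return these two sets. It is also attained by every node within its part of $A\cup C,\ B\cup D$. Hence
$$opt=n(n+j-1),\qquad apx-opt=4(k-1)j.$$
As $n\to\infty$ with $j/n\to\sqrt2-1$, the ratio tends to $13-8\sqrt2$. $\square$
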